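# A Short Proof of Consistency for Spectral Grammatical Inference on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spectral algorithm of Bailly, Habrard and Denis, which estimates a rational distribution of rank $d$ over trees. Their main theorem bounds the error on a tree of length $k$ by a constant times $kd^{2k}\sqrt{(n/N)\log(1/\delta)}$, where $N$ is the sample size, $n$ the maximum context length and $1-\delta$ the confidence. We give a short proof, based on the fact that the learned automaton reads a tree by alternating a norm-preserving product with an orthogonal projection. No singular value, singular vector or automaton weight is compared with its true value. The resulting bound has an explicit constant, holds for all trees at once, and does not contain the factor $d^{2k}$.

## 1 Introduction

A basic task of grammatical inference is to estimate a distribution $p$ over trees from an independent sample. Bailly, Habrard and Denis [1] treat the case where $p$ is rational, that is, computed by a weighted tree automaton. They build an automaton from the principal components of a matrix of observed frequencies. Their main result [1, Theorem 4] is a pointwise error bound for the series that this automaton computes.

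The proof in [1] compares the learned automaton with a target automaton weight by weight. Perturbation theorems control the singular values, each singular vector and the spectral projector. These estimates are transferred to three families of weights, and then propagated through the tree one coordinate at a time. This route requires distinct singular values and a small sampling error, and it costs a factor $d^2$ at each step. We know of no other proof of the theorem. Later analyses on trees concern a different estimator for latent-variable probabilistic grammars [2], or the truncation of a known automaton, with an error bound that is again exponential in the size of the tree [3].

Here we avoid coordinates. The learned automaton forms a tree from its subtrees in the Hilbert space of tree series, and projects on the principal subspace after each step. Neither operation increases norms, and each projection removes little that the target distribution can detect. The errors made at the nodes therefore add up.

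The ingredients have precedents. For strings, the spectral estimator of [4, 5] is written in [6] as a compression of shift operators to a right singular subspace, and is shown there to be exact when $p$ is known. Related compressions give stable models in system identification [7]. Adding up the errors of successive projections is the usual way to analyse the hierarchical SVD of tensors [8], and truncation bounds in this spirit for string models appear in [9, 10]. Contractivity of the target model is used to propagate errors in [11]. Our concentration lemma comes from [5], and the treatment of strongly consistent distributions follows [1]. Our contribution is to put the tree algorithm in projection form (Lemma 3) and to measure its error in a submultiplicative seminorm (Lemma 2). The rest of the analysis is then one short induction.

Section 2 sets up the notation, and Section 3 recalls and rewrites the algorithm. The error bounds are proved in Section 4. Section 5 gives two examples that explain two small corrections needed in the printed text of [1]. The proof of the main theorem quotes only the Eckart–Young theorem and McDiarmid's inequality.

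## 2 Preliminaries

Our setting is that of [1], and we keep its notation where possible.

### 2.1 Trees and Contexts

The alphabet $F$ consists of a finite set $F_0$ of constants and one binary symbol $f$. The set of trees over $F$ is $T_F$. A *context* is a tree in which exactly one leaf carries the extra symbol $\$$, and $c[t]$ is the result of substituting the tree $t$ for that leaf. The *length* $|t|$ of a tree or context is its number of nodes. We write $C_F$ for the set of contexts and $C_n$ for those of length at most $n$. The following count is stated without proof in [1].

**Lemma 1.** *For each tree $s$, at most $n$ pairs $(c,t)\in C_n\times T_F$ satisfy $c[t]=s$.*

*Proof.* Each pair is determined by the node of $s$ at which $t$ is rooted. Mark these nodes, choose a deepest one, and let $c$ be its context. No marked node lies strictly below the chosen one. Hence all marked nodes are nodes of $c$, and $|c|\le n$. □

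### 2.2 Tree Series

Let $\ell_2(T_F)$ be the space of square-summable mappings $T_F\to\mathbb R$, with dot product $(x,y)$ and norm $\|x\|$. Let $e_t$ be the indicator of the tree $t$. Define a bilinear product by
$$(x\circ y)(f(u,v))=x(u)\,y(v),\qquad (x\circ y)(a)=0\quad\text{for } a\in F_0 .$$
Since $f(u,v)$ determines $u$ and $v$,
$$e_u\circ e_v=e_{f(u,v)},\qquad \|x\circ y\|=\|x\|\,\|y\|. \tag{1}$$

### 2.3 Rational Distributions

Let $p$ be a probability distribution on $T_F$. Its *residuals* are the series $\dot cp:t\mapsto p(c[t])$, for $c\in C_F$. They have norm at most 1, and $p$ is the residual of the context $\$$. The distribution is *rational of rank $d$* when its residuals span a space $V$ of finite dimension $d$. We fix such a $p$, and denote by $P$ the orthogonal projection on $V$.

The next lemma expresses the classical fact that $V^\perp$ is an ideal (compare the syntactic ideal of [12]).

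**Lemma 2.** *For all $x,y\in\ell_2(T_F)$, one has $\|P(x\circ y)\|\le\|Px\|\,\|Py\|$.*

*Proof.* Suppose that $x\perp V$. For every context $c$,
$$(\dot cp,\,x\circ y)=\sum_v y(v)\sum_u x(u)\,p(c[f(u,v)])=0,$$
because the inner sum is the dot product of $x$ with the residual of the context $c[f(\$,v)]$. The double sum converges absolutely by Cauchy–Schwarz. Thus $x\circ y\perp V$, and by symmetry the same holds when $y\perp V$. For arbitrary $x$ and $y$, bilinearity now gives $P(x\circ y)=P(Px\circ Py)$, and (1) concludes. □

## 3 Principle of the Algorithm

Let $S$ be a sample of $N$ trees, with empirical distribution $p_S$. The true and empirical observation matrices are
$$X[c,t]=p(c[t]),\qquad X_S[c,t]=p_S(c[t])\qquad(c\in C_n,\ t\in T_F).$$
As in [1, Section 3], $n$ is assumed large enough for the rows of $X$ to span $V$. Let $n_0$ be the least such integer. Then $X$ has rank $d$ and kernel $V^\perp$. Its smallest nonzero singular value $\sigma_n=\min\{\|Xx\|:x\in V,\ \|x\|=1\}$ satisfies
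$$\sigma_n\|Px\|\le\|Xx\|\qquad\text{for all }x\in\ell_2(T_F). \tag{2}$$
Adding rows cannot decrease $\|Xx\|$, so $\sigma_n\ge\sigma_{n_0}$, a positive number that depends only on $p$.

### 3.1 Estimating the Residual Space

Take any singular value decomposition $X_S=\sum_i\lambda_i\,w_i^*w_i^\top$ with $\lambda_1\ge\lambda_2\ge\dots>0$. The $w_i\in\ell_2(T_F)$ are orthonormal and finitely supported, and the $w_i^*\in\mathbb R^{C_n}$ are orthonormal. The algorithm keeps the first $d$ terms. If there are fewer than $d$, a case left undefined in [1], we keep them all. Let $m$ be the number of terms kept, and let $Q$ be the orthogonal projection on the span of $w_1,\dots,w_m$.

The Eckart–Young theorem [13] states that the truncated decomposition $X_SQ$ is a closest matrix to $X_S$, in the Frobenius norm $\|\cdot\|_F$, among matrices of rank at most $d$. Since $X$ is such a matrix,
$$\|X_S(I-Q)\|_F\le\|X_S-X\|_F. \tag{3}$$
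The finite-dimensional theorem suffices here, because $X$ and $X_S$ have finitely many rows, all in $\ell_2(T_F)$.

### 3.2 Building the Linear Representation

Let $W^*$ be the matrix with columns $w_1^*,\dots,w_m^*$, and let $q_1,\dots,q_m$ be the standard basis of $\mathbb R^m$. Put $L=W^{*\top}X_S$, so that
$$Lx=\sum_{i\le m}\lambda_i\,(w_i,x)\,q_i .$$
The vector $Le_t$ is the one written $W^{*\top}\bar tp_S$ in [1]. Algorithm 1 of [1] returns the vectors $\underline a$ for $a\in F_0$, the bilinear mapping $\underline f$ and the terminal vector $\tau$ given by
$$\underline a=Le_a,\qquad \underline f(q_i,q_j)=\sum_{u,v\in T_F}\frac{w_i(u)\,w_j(v)}{\lambda_i\lambda_j}\,Le_{f(u,v)},\qquad \tau_i=w_i^*(\$). \tag{4}$$
The estimate of $p(t)$ is $r_S(t)=\tau^\top\underline t$, where $\underline{f(u,v)}=\underline f(\underline u,\underline v)$. In [1] the indices of the double sum are printed as running up to $d$. They must run over all trees, as the derivation given there shows (see also Example 2).

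We now remove the coordinates from (4). Define series $h_t$ by
$$h_a=Qe_a,\qquad h_{f(u,v)}=Q(h_u\circ h_v).$$
By (1) and induction, $\|h_t\|\le1$ for every tree $t$.

**Lemma 3.** *For every tree $t$, one has $r_S(t)=(p_S,h_t)$.*

*Proof.* We have $Lw_i=\lambda_iq_i$, and the row of $X_S$ indexed by $\$$ is $p_S$. So (4) gives
$$\underline f(Lw_i,Lw_j)=L(w_i\circ w_j),\qquad \tau^\top Lw_i=(X_Sw_i)(\$)=(p_S,w_i).$$
By linearity, $\underline f(Lx,Ly)=L(x\circ y)$ and $\tau^\top Lx=(p_S,x)$ for all $x,y$ in the range of $Q$. Since $L=LQ$, the first identity yields $\underline t=Lh_t$ by induction on $t$. The second identity then gives the result. □

## 4 Consistency

The sample enters the analysis only through the number $\varepsilon=\|p_S-p\|$. We bound it as in [5].

**Lemma 4.** *If $S$ is drawn i.i.d. from $p$ and $0<\delta<1$, then with probability at least $1-\delta$,*
$$\varepsilon\le\frac{1+\sqrt{\log(1/\delta)}}{\sqrt N}.$$

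*Proof.* One has $\mathbf E\,\varepsilon^2=\sum_tp(t)(1-p(t))/N\le1/N$, so $\mathbf E\,\varepsilon\le1/\sqrt N$. McDiarmid's inequality [14] states that if a function $g$ of $N$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(g>\mathbf Eg+s)\le\exp(-2s^2/(Nb^2))$ for $s>0$. Apply it with $g=\varepsilon$, $b=\sqrt2/N$ and $s=\sqrt{\log(1/\delta)/N}$. □

### 4.1 Bounds for the Pointwise Error

We first bound the effect of a single projection. This is the elementary exact-rank case of the usual estimates on angles between singular subspaces.

**Lemma 5.** *Let $\eta=2\sqrt n\,\varepsilon/\sigma_n$. If $\|x\|\le1$, then $\|P(I-Q)x\|\le\eta$.*

*Proof.* By (2), the triangle inequality and (3),
$$\sigma_n\|P(I-Q)x\|\le\|X(I-Q)x\|\le\|X-X_S\|_F+\|X_S(I-Q)\|_F\le2\|X-X_S\|_F .$$
By Lemma 1, $\|X-X_S\|_F^2\le n\varepsilon^2$. □

We can now prove the main theorem.

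**Theorem 1.** *Let $p$ be a rational distribution of rank $d$, and let $r_S$ be the series computed by the algorithm with the contexts $C_n$, where $n\ge n_0$. For every sample $S$ and every tree $t$,*
$$|r_S(t)-p(t)|\le\frac{3\,|t|\sqrt n}{\sigma_n}\,\|p_S-p\| .$$
*Consequently, if $S$ is an i.i.d. sample of size $N$ and $0<\delta<1$, then with probability at least $1-\delta$ all trees $t$ satisfy*
$$|r_S(t)-p(t)|\le\frac{3\,|t|}{\sigma_n}\sqrt{\frac nN}\left(1+\sqrt{\log\frac1\delta}\right). \tag{5}$$

*Proof.* We show by induction that $\|P(e_t-h_t)\|\le|t|\,\eta$. For a constant $a$, we have $e_a-h_a=(I-Q)e_a$, and Lemma 5 applies. For $t=f(u,v)$,
$$e_t-h_t=(e_u-h_u)\circ e_v\;+\;h_u\circ(e_v-h_v)\;+\;(I-Q)(h_u\circ h_v).$$
Apply $P$, and recall that $e_v$, $h_u$ and $h_u\circ h_v$ have norm at most 1. By Lemma 2 and the induction hypothesis, the first two terms contribute at most $|u|\eta$ and $|v|\eta$. By Lemma 5, the third contributes at most $\eta$. The total is $|t|\eta$.

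Since $p\in V$, Lemma 3 now gives
$$|p(t)-r_S(t)|=\big|(p,P(e_t-h_t))+(p-p_S,h_t)\big|\le|t|\,\eta+\varepsilon .$$
By Lemma 1, $\sigma_n\le\|X\|_F\le\sqrt n$, so $\varepsilon\le\eta/2\le|t|\eta/2$. This proves the first inequality, and Lemma 4 gives (5). □

For $\delta\le1/2$ and a tree of length $k$, inequality (5) implies
$$|r_S(t)-p(t)|<Ck\sqrt{\frac nN\log\frac1\delta},\qquad C=\frac7{\sigma_{n_0}} .$$
This is Theorem 4 of [1] without its factor $d^{2k}\ge1$. The same form holds on any range $\delta\le\delta_0<1$, with $C$ depending also on $\delta_0$. For $\delta$ arbitrarily close to 1, the term 1 in (5) is needed. That term appears in Lemma 3 of [1] but is dropped from the printed theorem, which fails in this limit (Example 1).

### 4.2 Strongly Consistent Case

The distribution $p$ is *strongly consistent* if $\sum_tp(t)|t|<\infty$. For such distributions, [1, Theorem 5] lets the algorithm use all contexts. This variant follows from Theorem 1 by the truncation argument of [1]. As there, we use the following result of [15]: for a strongly consistent rational distribution $p$, there exist $A>0$ and $0<\rho<1$ such that $\sum_{|t|\ge j}p(t)\le A\rho^j$ for all $j$.

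**Theorem 2.** *Let $p$ be a strongly consistent rational distribution, and let $r_S$ be computed with all contexts from an i.i.d. sample of size $N$. There is a constant $C$, depending only on $p$, such that for any $0<\delta<1$, with probability at least $1-\delta$ all trees $t$ satisfy*
$$|r_S(t)-p(t)|<C\,|t|\sqrt{\frac{\log(2N/\delta)\,\log(2/\delta)}{N}} .$$

*Proof.* Let $n$ be the least integer such that $n\ge n_0$ and $NA\rho^n\le\delta/2$. Then $n\le C'\log(2N/\delta)$, where $C'$ depends only on $p$. With probability at least $1-\delta/2$, every tree of $S$ has length less than $n$. In that case the empirical rows indexed by contexts outside $C_n$ vanish, so $r_S$ is also an output of the algorithm run with $C_n$. Apply (5) with $\delta/2$, using $\sigma_n\ge\sigma_{n_0}$ and $1<2\sqrt{\log(2/\delta)}$. □

For $N\ge2$ and $\delta\le1/2$, one has $\log(2N/\delta)\log(2/\delta)\le10\log(N)\log^2(1/\delta)$. This gives Theorem 5 of [1], again without the factor $d^{2k}$.

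## 5 Illustration

Two distributions of rank one show that the corrections made above are necessary.

*Example 1.* Let $F_0=\{a,b\}$ and $p(a)=p(b)=1/2$. The only nonzero row of $X_S$ is $p_S$. Hence $Qp_S=p_S$, and $r_S(a)=p_S(a)$ by Lemma 3. In particular, the rate $1/\sqrt N$ in (5) cannot be improved. When $N$ is odd, the error at $a$ is at least $1/(2N)$ for every sample. So no valid bound can tend to 0 as $\delta\to1$ with $N$ fixed, or vanish at $N=1$. The printed forms of Theorems 4 and 5 of [1] must therefore be read with $\delta$ bounded away from 1, and the latter with $N\ge2$.

*Example 2.* Let $F_0=\{a\}$, $p(a)=2/3$ and $p(f(u,v))=p(u)p(v)/3$. Run the algorithm on exact data, with $p$ in place of $p_S$. We may take $w_1=p/\|p\|$, and then every term of the double sum in (4) is positive. The full sum reproduces $p(f(a,a))$, by the proof of Theorem 1 with $\varepsilon=0$. A sum restricted to $d^2=1$ term gives a strictly smaller value. The sum must therefore run over all trees.

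## 6 Conclusion and Discussion

We have proved the pointwise bound of Bailly, Habrard and Denis by following one projection per node of the tree. The error is linear in the length of the tree, and the bound requires neither a minimum sample size nor gaps between the nonzero singular values.

The number of retained singular vectors enters only through (3), which remains true when more than $d$ are kept. Both theorems therefore hold unchanged if the algorithm is given any upper bound on the rank. Our bounds remain pointwise, and they do not settle the question of $\ell_1$-convergence raised in [1].
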